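# Wave Envelopes and the Topology of the Kinodynamic Medial Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the clearance (or minimum time) function of a control system with drift, the medial axis of a connected free space may be disconnected. We show that the discontinuities of clearance supply what is missing. Form a *skeleton* by lifting the medial axis to the graph of clearance and adding a vertical segment over each discontinuity. Suppose that clearance is bounded and that the system satisfies the Lie algebra rank condition. Then, for an arbitrary closed obstacle, the part of the skeleton above height $\rho$ has the Čech cohomology of the set of states with clearance greater than $\rho$. The same holds on covering spaces. In particular, the union of the medial axis and the discontinuity set is connected whenever free space is. The rank condition can be dropped when clearance is continuous. A smooth system in a box in $\mathbb R^3$ shows that the conclusion cannot be strengthened to a homotopy equivalence.

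## 1. Introduction

This paper concerns the topology of the set on which the clearance of a control system is singular. Clearance is the least time in which the system can reach a closed obstacle. Our main interest is in systems for which it has jumps, and we ask whether its singular set still forms a faithful roadmap of free space.

The question comes from motion planning. For Euclidean clearance, the *medial axis* consists of the points with more than one nearest obstacle point. Planners retract onto it [OY] or bias their samples toward it [DGTA]. This loses no topological information: the medial axis of a bounded domain is connected (Fremlin [Fr]) and has the homotopy type of the domain (Lieutier [Li]).

Armstrong, Denny and LeCrone [ADL] replace distance by system-dependent clearance. They study its discontinuities, which in free space form what they call the *wave envelope*. They do not examine the medial axis. In their first example, a corridor that widens abruptly, it turns out to be a pair of disjoint rays (Example 5.1). The gap between the rays is bridged by the wave envelope and by a shelf of the obstacle, along which clearance also jumps. This suggests our question:

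> *Do the discontinuities of clearance always restore the topology that the medial axis loses?*

Lieutier's theorem was extended to Riemannian manifolds by Albano, Cannarsa, Nguyen and Sinestrari [ACNS]. Cannarsa, Cheng and Fathi [CCF] treated unbounded domains and Tonelli Hamiltonians. These proofs deform the domain into the singular set, and they depend on semiconcavity. For Carnot–Carathéodory distances, Chatzakou [Ch] recently showed that the gradient flow argument breaks down already in the Heisenberg group. That paper also recalls a theorem of Albano for the locally semiconcave case. We know of no result of this kind for a discontinuous value function.

Our argument runs in the opposite direction. We sweep the nonsingular states toward the obstacle along their optimal trajectories, and then apply duality. The underlying idea is classical: it is why a compact Riemannian manifold is a cell attached to a cut locus. The difficulty here is that optimal trajectories can enter the wave envelope and then run along it [ADL, Theorem 5.5]. We handle this by adding a height coordinate, which separates the value of clearance from the jump above it.

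The paper is arranged as follows. Section 2 fixes the setting and defines the skeleton. In Section 3 we use the rank condition to push the closed hypograph of clearance into the open one. Section 4 contains the sweeping argument.

Our main result is Theorem 5.3. It assumes bounded clearance, together with either the rank condition or continuity of clearance. For every margin $\rho\ge0$, it identifies the Čech cohomology of the skeleton above height $\rho$ with that of $\{\mathrm{clr}>\rho\}$, also on covering spaces. No regularity of the obstacle is required. Examples before the theorem explain its form, and consequences for roadmaps follow it. Finally, Theorem 5.7 shows that a homotopy equivalence is not available in this generality.

## 2. Definitions and Assumptions

### 2.1. General Setting

The state space is $\mathcal X=\mathbb R^k\times\mathbb T^{n-k}$, so that angular variables are allowed. Trajectories are absolutely continuous solutions of $\dot\pi\in F(\pi)$. As in [ADL], the multifunction $F$ has nonempty compact convex values, is locally Lipschitz, and has linear growth. The running cost is $1$. We call the system *linear* if $\mathcal X=\mathbb R^n$ and $F(x)=Ax+\mathcal U$ for a matrix $A$ and a compact convex set $\mathcal U$.

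Fix a nonempty closed set $\mathcal X_{obst}$, with complement $\mathcal X_{free}$. Let $T(x)=\mathrm{clr}(x)$ be the least time needed to reach $\mathcal X_{obst}$ from $x$, with $T=0$ on the obstacle. On $\overline{\mathcal X_{free}}$ this is the clearance of [ADL], since trajectories may be stopped at first contact. A trajectory realizing $T(x)$ is *optimal*, and its endpoint is a *witness* of $x$.

The following facts are standard [CLSW, Chapter 4].

**Proposition 2.1.**

(a) *Every trajectory $\pi$ satisfies $T(\pi(0))\le t+T(\pi(t))$, with equality along optimal trajectories.*

(b) *Consider trajectories of bounded duration, each meeting a fixed compact set, with time rescaled to $[0,1]$. A subsequence converges uniformly to a rescaled trajectory, whose duration is the limit of the durations.*

(c) *$T$ is lower semicontinuous, and an optimal trajectory starts from every point where $T$ is finite.*

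We will refer to two assumptions.

**(A1)** $T$ is bounded.

**(A2)** (*Rank condition*) Near each $x\in\overline{\mathcal X_{free}}$ there are finitely many $C^\infty$ selections of $F$ which, together with their iterated Lie brackets, span $\mathbb R^n$ at $x$.

The Galaga, generalized Galaga and Dubins systems of [ADL] all satisfy (A2). Remark 5.4 explains what remains true without (A1).

### 2.2. The Skeleton

Let $T^*$ be the upper semicontinuous envelope of $T$. The set of discontinuities of $T$ is
$$\mathcal D:=\{x:T(x)<T^*(x)\}.$$
By [ADL, Theorem 5.3], $\mathcal D\cap\mathcal X_{free}$ is the wave envelope $E$. On $E$, the values $T$ and $T^*$ are the arrival times $\rho_{min}$ and $\rho_{max}$ of that paper. The rest of $\mathcal D$ lies on $\partial\mathcal X_{obst}$.

**Definition 2.2.** The **medial axis** $\mathcal M$ is the set of free states with at least two optimal trajectories. The **witness axis** $\mathcal M_w\subseteq\mathcal M$ is the set of free states with at least two witnesses. Throughout, $M$ denotes $\mathcal M$. For a linear system, $M$ may instead denote $\mathcal M_w$. The **skeleton** is
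$$\Sigma:=\{(x,T(x)):x\in M\}\ \cup\ \{(x,t):T(x)<t\le T^*(x)\}\ \subset\ \mathcal X\times(0,\infty).$$
For $\rho\ge0$ we put
$$\Sigma_\rho:=\Sigma\cap\{t>\rho\},\qquad U_\rho:=\{x:T(x)>\rho\}.$$

Thus $U_\rho$ is open and $U_0=\mathcal X_{free}$. The projection $p(x,t):=x$ maps $\Sigma$ onto $M\cup\mathcal D$. The segment over a discontinuity omits its lower endpoint unless the discontinuity lies in $M$.

### 2.3. Topological Conventions

Manifolds and covering spaces are second countable and need not be connected. We write $H_*,H^*$ for singular theory, $\check H^*$ for Čech cohomology, and $\check H^*_c$ for its version with compact supports. We use four classical facts; see [Br, Chapter II], [Sp1, Chapter 6] and [Sp2].

**(T1)** For any subset $S$ of a manifold, $\check H^*(S)$ is the direct limit of $H^*(V)$ over the open sets $V\supseteq S$.

**(T2)** On metrizable spaces, $\check H^*$ is homotopy invariant and has a Mayer–Vietoris sequence for covers by two closed sets.

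**(T3)** A proper surjection of locally compact metrizable spaces with contractible fibers induces an isomorphism on $\check H_c^*$. For any such space $Z$, we have $\check H^*_c(Z\times[0,1))=0$.

**(T4)** If $C$ is closed in an oriented $m$-manifold $Y$, then $H_i(Y,Y\setminus C;\mathbb Z)\cong\check H_c^{m-i}(C;\mathbb Z)$, naturally with respect to inclusions of closed sets.

**Definition 2.3.** A continuous map $j:S\to U$ from a metrizable space to a manifold is **acyclic** if, for every covering $\widetilde U\to U$, the induced map $j^*\widetilde U\to\widetilde U$ gives an isomorphism on Čech cohomology with every abelian coefficient group.

For CW complexes this is the usual notion of an acyclic map [HH].

## 3. Consequences of the Rank Condition

Our first lemma shows that a short forward motion recovers the upper value $T^*$, up to the time spent. The use of a free nilpotent group to make Krener's theorem uniform follows Sussmann [Su]. The cone property of monotone sets in Carnot groups [BL] is a related phenomenon.

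**Lemma 3.1.** *Assume (A2), and let $x_0\in\overline{\mathcal X_{free}}$. There are an open set $V\ni x_0$, a number $r_0>0$ and a continuous map $\Phi:[0,r_0]\times V\to\mathcal X$ such that $\Phi_0(x)=x$ and*
$$T^*(x)\le T(\Phi_r(x))+r\qquad\text{for }x\in V,\ 0<r\le r_0.\tag{3.1}$$

*Proof.* Take smooth selections $X_1,\dots,X_m$ whose brackets of length at most $\ell$ span $\mathbb R^n$ at $x_0$. Let $\mathfrak g$ be the free nilpotent Lie algebra of step $\ell$ on generators $Y_1,\dots,Y_m$, and let $d=\dim\mathfrak g$. Choose a basis $(Y_I)$ of iterated brackets, where $Y_I$ has length $|I|$. The corresponding brackets $X_I$ span $\mathbb R^n$ at $x_0$.

Apply Krener's theorem [Kr] in the Lie group of $\mathfrak g$. It gives indices $i_1,\dots,i_d$ and a point $\bar\tau\in(0,\infty)^d$ at which
$$\tau\longmapsto\log\big(e^{\tau_1Y_{i_1}}\cdots e^{\tau_dY_{i_d}}\big)=\sum_I c_I(\tau)Y_I$$
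is a local diffeomorphism. Since $c_I(r\tau)=r^{|I|}c_I(\tau)$, we may assume that $\sum_k\bar\tau_k=1$.

Let $\varphi_\tau(x)$ be the point reached from $x$ by following $X_{i_1},\dots,X_{i_d}$ in turn, for times $\tau_1,\dots,\tau_d$. The Campbell–Hausdorff formula for flows [NSW] gives
$$\varphi_{r\tau}(x)=\exp\Big(\sum_I r^{|I|}c_I(\tau)X_I\Big)(x)+r^{\ell+1}e(r,\tau,x),$$
with $e$ smooth for $(r,\tau,x)$ near $(0,\bar\tau,x_0)$. Using the $c_I$ as coordinates near $\bar\tau$, we obtain
$$\frac{\partial}{\partial c_I}\varphi_{r\tau}(x)=r^{|I|}\big(X_I(x)+O(r)\big),$$
uniformly for $x$ near $x_0$. Hence there are $V$ and $r_0$ such that $\tau\mapsto\varphi_{r\tau}(x)$ is a submersion at $\bar\tau$ whenever $x\in V$ and $0<r\le r_0$.

Set $\Phi_r(x):=\varphi_{r\bar\tau}(x)$, and fix such $x$ and $r$. By the implicit function theorem, for $x'$ near $x$ there is $\tau(x')$ with $\varphi_{r\tau(x')}(x')=\Phi_r(x)$, and $\tau(x')\to\bar\tau$ as $x'\to x$. Proposition 2.1(a) gives
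$$T(x')\le T(\Phi_r(x))+r\sum_k\tau_k(x').$$
Taking the upper limit as $x'\to x$ proves (3.1). ∎

Now fix $\rho\ge0$ and define
$$N:=\mathcal X\times(\rho,\infty),\qquad O:=\{(x,t)\in N:t<T(x)\},\qquad Q:=\{(x,t)\in N:t\le T^*(x)\}.$$
Then $O\subseteq Q$, the set $O$ is open, and $Q$ is closed in $N$.

**Proposition 3.2.** *Assume that (A2) holds or that $T$ is continuous. For each $\varepsilon>0$ there is a homotopy $J_s:N\to N$, $0\le s\le1$, which moves the $\mathcal X$-coordinate by at most $\varepsilon$ and satisfies*
$$J_0=\mathrm{id},\qquad J_s(Q)\subseteq O\quad\text{for }s>0.$$
*If $T$ is continuous, $J_s$ can be chosen to fix the $\mathcal X$-coordinate.*

*Proof.* If $T$ is continuous, take $J_s(x,t)=(x,\,t-\frac s2(t-\rho))$.

Otherwise, choose continuous functions $\chi_i:\mathcal X\to[0,\frac14]$, $i\ge1$, such that the sets $\{\chi_i>0\}$ cover $\overline{\mathcal X_{free}}$. We require their supports to be compact and locally finite, each contained in a neighborhood given by Lemma 3.1. Let $\Phi^i$ be the associated map. After multiplying $\chi_i$ by a small constant, $\Phi^i_r$ is defined for $r\le\max\chi_i$ and moves points of the support by at most $2^{-i}\varepsilon$. Put
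$$J^i_s(x,t):=\big(\Phi^i_r(x),\,t-2r\big),\qquad r:=s\,\chi_i(x)\min\{1,t-\rho\},$$
with the understanding that the point is fixed when $r=0$. This is a homotopy of maps $N\to N$. If $(x,t)\in Q$ and $r>0$, then (3.1) gives $T(\Phi^i_r(x))\ge t-r>t-2r$. So each point of $Q$ is either fixed or sent into $O$.

Let $J_s:=\cdots\circ J_s^2\circ J_s^1$. The total displacement in $\mathcal X$ is at most $\varepsilon$, so locally only finitely many factors act, and $J$ is continuous. If $(x,t)\in Q$, then $x\in\overline{\mathcal X_{free}}$. For $s>0$, the first index with $\chi_i(x)>0$ sends the point into $O$. The later factors keep it there, because $O\subseteq Q$. ∎

## 4. Descent Along Optimal Trajectories

We now show that the nonsingular part of the graph of $T$ can be deleted from the surrounding space without changing cohomology. That part need not be open, closed or locally compact, so we work with its closed subsets.

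**Definition 4.1.** A subset $S$ of a manifold $Y$ **descends** if, for every $C\subseteq S$ that is closed in $Y$, there exist

- a locally compact metrizable space $Z$ and a proper surjection $q:Z\to C$ with contractible fibers, and
- a proper continuous map $h:Z\times[0,1)\to Y$, with image in $S$, such that $h(\cdot,0)=q$.

**Lemma 4.2.** *If $S$ descends in an oriented manifold $Y$, then restriction $\check H^*(Y)\to\check H^*(Y\setminus S)$ is an isomorphism for every coefficient group.*

*Proof.* Given $C$, let $C'$ be the image of $h$. It is closed in $Y$, and $C\subseteq C'\subseteq S$. The composition
$$\check H^*_c(C';\mathbb Z)\longrightarrow\check H^*_c(C;\mathbb Z)\xrightarrow{\ q^*\ }\check H^*_c(Z;\mathbb Z)$$
factors through $\check H_c^*(Z\times[0,1);\mathbb Z)=0$. Since $q^*$ is an isomorphism by (T3), the first arrow is zero. By (T4), the map
$$H_*(Y,Y\setminus C';\mathbb Z)\longrightarrow H_*(Y,Y\setminus C;\mathbb Z)$$
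is zero as well.

Repeat the construction with $C'$ to obtain $C''$. By naturality of the universal coefficient sequence, a class in $H^i(Y,Y\setminus C)$ maps into the Ext subgroup of $H^i(Y,Y\setminus C')$, and then to zero in $H^i(Y,Y\setminus C'')$. Therefore
$$\varinjlim_C H^*(Y,Y\setminus C)=0.$$
The sets $Y\setminus C$ are exactly the open neighborhoods of $Y\setminus S$. The claim follows from (T1) and the exact sequences of these pairs. ∎

With $N,O,Q$ as in Section 3, put
$$G:=\{(x,T(x)):x\in U_\rho\setminus M\}\subseteq Q.$$
Note that $G$ includes points lying over the wave envelope.

**Proposition 4.3.** *Assume (A1). Let $N'$ be open with $Q\subseteq N'\subseteq N$, and let $Y\to N'$ be a covering. Then the preimages $\widetilde G$ and $\widetilde O$ of $G$ and $O$ both descend in $Y$.*

*Proof.* We treat the two sets together. To each $z=(x,t)$ we assign a set $\Gamma(z)\subset C([0,1],\mathcal X)$.

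- For $z\in O$, it consists of the constant curve at $x$.
- For $z\in G$, it consists of the optimal trajectories from $x$, rescaled to $[0,1]$.

The set $\Gamma(z)$ is a single curve, except when $z\in G$ and $M=\mathcal M_w$. In that case the system is linear and $x$ has a single witness. Then $\Gamma(z)$ consists of all trajectories joining $x$ to that witness in time $t$, and this set is convex. So $\Gamma(z)$ is always contractible.

For $\gamma\in\Gamma(z)$ and $s\in[0,1)$, define
$$\beta(z,\gamma,s):=\Big(\gamma\big(s\,\tfrac{t-\rho}{t}\big),\ t-s(t-\rho)\Big).$$
If $z\in O$, this path stays in $O$. If $z\in G$, it stays on the graph of $T$ by Proposition 2.1(a). It also stays in $G$. Indeed, two optimal trajectories (or witnesses) at a later point of $\gamma$ would give two at $x$, by concatenation.

Let $C$ be closed in $Y$ and contained in $\widetilde G$ or in $\widetilde O$. Writing $z$ for the projection of $\tilde z$, set
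$$Z:=\{(\tilde z,\gamma):\tilde z\in C,\ \gamma\in\Gamma(z)\},\qquad q(\tilde z,\gamma):=\tilde z.$$
Let $h$ be the lift of the homotopy $\beta$ that starts at $q$.

**Claim.** *If $h(\tilde z_k,\gamma_k,s_k)$ converges in $Y$, then $(\tilde z_k,\gamma_k,s_k)$ has a subsequence converging in $Z\times[0,1)$.*

Write $z_k=(x_k,t_k)$. The heights $\rho+(1-s_k)(t_k-\rho)$ converge to some $t'>\rho$, and the $t_k$ are bounded by (A1). Passing to a subsequence, we get $t_k\to t\ge t'$ and $s_k\to s<1$. The curves $\gamma_k$ all meet a fixed compact set. So we may also assume that $\gamma_k\to\gamma$ uniformly, using Proposition 2.1(b) in the case of $G$.

The paths $\sigma\mapsto\beta(z_k,\gamma_k,\sigma s_k)$, $0\le\sigma\le1$, lie in $Q$ and converge uniformly. The limit path has height at least $t'$, so it lies in $Q\subseteq N'$. The terminal points of the lifted paths converge by hypothesis. Hence the lifted paths converge, and so do their initial points $\tilde z_k$. The limit $\tilde z$ belongs to $C$, since $C$ is closed.

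It remains to check that $\gamma\in\Gamma(z)$, where $z=(\gamma(0),t)$. For $O$ this is clear. For $G$, the curve $\gamma$ is a rescaled trajectory that reaches the obstacle in time $t$. Since $z\in G$, we have $t=T(\gamma(0))$, so $\gamma$ is optimal. This proves the claim.

The claim says that $h$ is proper. Taking $s_k=0$ shows that $q$ is proper, and hence that $Z$ is locally compact. ∎

## 5. Topology of the Skeleton

### 5.1. Motivating Examples

Recall the Galaga system $\dot x_1\in[-1,1]$, $\dot x_2=1$ of [ADL].

**Example 5.1 (Corner Passage).** As in [ADL, Example 4.3], let
$$\mathcal X_{free}=(-1,2)\times(-\infty,0]\ \cup\ (-5,2)\times(0,\infty).$$
At free states,
$$T(x)=\begin{cases}\min\{x_1+1,\,2-x_1\}&\text{if }x_2\le0\text{ and }x_1+x_2\le-1,\\ \min\{x_1+5,\,2-x_1\}&\text{otherwise.}\end{cases}$$
Hence
$$\mathcal M=\mathcal M_w=\{\tfrac12\}\times(-\infty,-\tfrac32]\ \cup\ \{-\tfrac32\}\times(0,\infty),$$
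which is disconnected. The wave envelope is the open segment from $(\frac12,-\frac32)$ to the corner $(-1,0)$. The remaining discontinuities form the shelf $(-5,-1]\times\{0\}$. The axis, the envelope and the shelf together form a tree. If either of the last two is omitted, the union is disconnected.

**Example 5.2 (Punctured Strip).** Let $\mathcal X_{free}=(\mathbb R\times(-1,1))\setminus\{0\}$, which has the homotopy type of a circle.

(a) *The height coordinate is needed.* For the Galaga system, $T=-x_2$ at free states with $|x_1|\le-x_2$, and $T=1-x_2$ at the other free states. The two edges $|x_1|=-x_2$ form $E$, and all other free states lie in $\mathcal M$. Clearance also jumps at the puncture and along $x_2=-1$. Thus $\mathcal M\cup\mathcal D=\mathbb R\times[-1,1)$ is contractible.

(b) *The rank condition cannot simply be dropped.* Take $F\equiv\{(0,1)\}$. Then $\mathcal M=\emptyset$ and
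$$\Sigma=\big(\mathbb R\times\{-1\}\times(0,2]\big)\cup\{(0,x_2,t):-1<x_2\le0,\ -x_2<t\le1-x_2\}.$$
Sliding the second piece along the lines $x_2+t=\mathrm{const}$ retracts it into the first. So $\Sigma$ is contractible.

### 5.2. Acyclicity of the Skeleton

**Theorem 5.3.** *Assume (A1), and assume that (A2) holds or that $T$ is continuous on $\mathcal X$. For every $\rho\ge0$ and $\varepsilon>0$ there is an acyclic map*
$$j:\Sigma_\rho\to U_\rho\qquad\text{with}\qquad\operatorname{dist}(j(x,t),x)\le\varepsilon.$$
*The resulting isomorphisms $\check H^*(U_\rho)\cong\check H^*(\Sigma_\rho)$ do not depend on $\varepsilon$, and they commute with the restriction maps as $\rho$ increases. If $T$ is continuous, the inclusion $M\cap U_\rho\hookrightarrow U_\rho$ is itself acyclic.*

*Proof.* Take $J$ from Proposition 3.2. The set $N':=J_1^{-1}(O)$ is open and contains $Q$. Define
$$f:=p\circ J_1:N'\to U_\rho,\qquad P:=N'\setminus O.$$
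The sets $P$ and $Q$ are closed in $N'$ and cover it. Moreover, $G\subseteq P\cap Q$ and
$$(P\cap Q)\setminus G=\Sigma_\rho.\tag{5.1}$$
We let $j$ be the restriction of $f$ to $\Sigma_\rho$.

Fix a covering $\widetilde U\to U_\rho$ and a coefficient group. The pullback $Y:=f^*\widetilde U$ covers $N'$, so it is an oriented manifold. A tilde will denote a preimage in $Y$. Recall that the pullback of a homotopy equivalence along a covering is again a homotopy equivalence.

**Claim 1.** *The inclusion $\widetilde P\setminus\widetilde G\hookrightarrow Y\setminus\widetilde G$ induces an isomorphism on $\check H^*$.*

By Proposition 4.3 and Lemma 4.2, the inclusions of $Y\setminus\widetilde G$ and of $\widetilde P=Y\setminus\widetilde O$ into $Y$ both induce isomorphisms. It therefore suffices to show that $P\setminus G\hookrightarrow P$ is a homotopy equivalence.

Choose a continuous function $\delta>0$ on $N'$ such that $\{x\}\times[t,t+\delta(x,t)]\subset N'$ for all $(x,t)\in N'$. Points of $P$ satisfy $t\ge T(x)$, while points of $G$ satisfy $t=T(x)$. So the homotopy $(x,t)\mapsto(x,t+s\delta(x,t))$ maps $P$ into $P\setminus G$ for every $s>0$. This proves Claim 1.

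**Claim 2.** *The inclusion $\widetilde\Sigma_\rho\hookrightarrow\widetilde Q\setminus\widetilde G$ induces an isomorphism on $\check H^*$.*

The space $Y\setminus\widetilde G$ is the union of its closed subsets $\widetilde P\setminus\widetilde G$ and $\widetilde Q\setminus\widetilde G$. By (5.1), their intersection is $\widetilde\Sigma_\rho$. The claim follows from Claim 1 and the Mayer–Vietoris sequence.

**Claim 3.** *The map $f:Q\setminus G\to U_\rho$ is a homotopy equivalence.*

We have $O\subseteq Q\setminus G\subseteq Q$, and $J_s$ maps all three sets into $O$ for $s>0$. Hence both inclusions are homotopy equivalences. On $O$, the maps $p\circ J_s$ form a homotopy from $p$ to $f$ within $U_\rho$.

Since $T$ is lower semicontinuous, a partition of unity gives a continuous function $\theta$ on $U_\rho$ with $\rho<\theta<T$. The set $O$ deformation retracts vertically onto the graph of $\theta$. So $p:O\to U_\rho$ is a homotopy equivalence, and Claim 3 follows.

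Claims 2 and 3 show that $j$ is acyclic. Since $J_1:Q\to O$ is a homotopy inverse of the inclusion, $j^*$ is the isomorphism determined by the diagram
$$\Sigma_\rho\hookrightarrow Q\hookleftarrow O\xrightarrow{\ p\ }U_\rho .$$
This diagram does not involve $\varepsilon$ and is compatible with increasing $\rho$.

Finally, if $T$ is continuous, we may take $j=p$. In that case $p$ is a homeomorphism of $\Sigma_\rho$ onto $M\cap U_\rho$. ∎

**Remark 5.4.** Some substitute for (A1) is necessary, since the Euclidean distance in a half-plane has an empty skeleton. For unbounded clearance, fix a cutoff $\Lambda>\rho$. In the definition of $\Sigma$, replace $T$ by $\min\{T,\Lambda\}$ and add the set $\{T\ge\Lambda\}$ to $M$. Theorem 5.3 then holds without (A1), with the same proof. Indeed, the truncated function is bounded and lower semicontinuous, and it satisfies the inequality in Proposition 2.1(a). The set $G$ then contains only states with $T<\Lambda$. This version applies, for instance, to the Dubins car at a sharp corner.

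### 5.3. Consequences for Roadmaps

**Corollary 5.5.** *Under the hypotheses of Theorem 5.3, the following hold.*

(a) *For each component $V$ of $U_\rho$, the set $j^{-1}(V)$ is nonempty and connected. In particular, if $\mathcal X_{free}$ is nonempty and connected, so is $M\cup\mathcal D$.*

(b) *Let $W\subseteq U_\rho$ be an open neighborhood of $j(\Sigma_\rho)$. Every path in $U_\rho$ with endpoints in $j(\Sigma_\rho)$ is homotopic in $U_\rho$, with fixed endpoints, to a path in $W$.*

(c) *Every class in $\check H^*(\overline{\mathcal X_{free}})$ that vanishes on $M\cup\mathcal D$ vanishes on $\mathcal X_{free}$.*

(d) *Suppose that $U_\rho$ is nonempty and connected, and that $\Sigma_\rho$ is an absolute neighborhood retract, such as a polyhedron. Then $j$ is an isomorphism on singular homology and is surjective on fundamental groups, with perfect kernel. It is a homotopy equivalence if and only if this kernel is trivial.*

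*Proof.* (a) The group $\check H^0(\,\cdot\,;\mathbb Z)$ consists of the locally constant integer-valued functions. Injectivity of $j^*$ shows that $j^{-1}(V)$ is nonempty. Surjectivity shows that every such function on the open and closed set $j^{-1}(V)$ is constant. For the last statement, take $\rho=0$ and recall that $M\cup\mathcal D=p(\Sigma)$.

(b) Apply the same argument to the universal cover $\widetilde V$ of the component containing the path. The preimage of $j(\Sigma_\rho)$ in $\widetilde V$ is the image of a connected space. It therefore lies in one path component of the preimage of $W$. Lift the given path, join the endpoints of the lift within that component, and project.

(c) Take $\rho=0$. The maps $p\circ J_s$ form a homotopy from $p|_\Sigma$ to $j$ within $\overline{\mathcal X_{free}}$. A class vanishing on $p(\Sigma)$ therefore has a restriction to $\mathcal X_{free}$ that is killed by $j^*$. Since $j^*$ is injective, that restriction is zero.

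(d) Here Čech and singular cohomology agree. A map that is an isomorphism on cohomology with all coefficients is an isomorphism on integral homology. Apply this to $j$ and to its pullback over the universal cover of $U_\rho$. The covering space of $\Sigma_\rho$ so obtained is connected and has $H_1=0$. Hence $j$ is surjective on $\pi_1$, and its kernel is perfect. If the kernel is trivial, Whitehead's theorem applies to the universal covers. ∎

In the situation of (d), $U_\rho$ is obtained from the skeleton by Quillen's plus construction [HH]. The continuous case of the theorem also covers sub-Riemannian distances, with no restriction on the step, on abnormal minimizers, or on the boundary.

**Corollary 5.6.** *Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $X_1,\dots,X_m$ be smooth bracket-generating vector fields on $\mathbb R^n$. The set of points of $\Omega$ joined to $\partial\Omega$ by more than one shortest horizontal path includes acyclically into $\Omega$.*

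*Proof.* Take $F(x)=\{\sum u_iX_i(x):|u|\le1\}$, with the fields cut off outside a neighborhood of $\overline\Omega$. Take $\mathcal X_{obst}=\mathbb R^n\setminus\Omega$. By Chow's theorem, $T$ is continuous, and hence bounded. ∎

Chatzakou [Ch] suggests that, in the Heisenberg group, $\Omega$ might have the homotopy type of $\mathcal M_w$. Corollary 5.6 concerns the possibly larger set $\mathcal M$ and does not decide that question.

### 5.4. Failure of Homotopy Equivalence

We end by showing that the skeleton can contain essential loops that cohomology does not detect. The example is a three-dimensional Galaga system with variable forward speed. Its optimal trajectories merge in the pattern of Alexander's horned sphere [Al].

**Theorem 5.7.** *There are $a\in C^\infty(\mathbb R^3,[\frac12,1])$ and $L,R>0$ for which the system*
$$\dot q=u,\quad |u|\le L,\qquad\dot w=a(q,w),\qquad (q,w)\in\mathbb R^2\times\mathbb R,$$
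*with $\mathcal X_{free}=(-R,R)^2\times(-1,2)$, satisfies (A1) and (A2), but neither $\Sigma$ nor $\mathcal M\cup\mathcal D$ is simply connected.*

*Proof.* We first construct a pair of trees. Let $B$ be the product of the closed unit disc with $[0,1]$, and mark the two points $(\pm\frac12e_1,1)$ on its top. The similarities
$$S_0(q,w)=\big(\tfrac14q-\tfrac12e_1,\tfrac14w\big),\qquad S_1(q,w)=\big(\tfrac14q+\tfrac12e_1,\tfrac14w\big)$$
map $B$ onto two disjoint subcylinders, each carrying two marked points. For a binary word $\sigma$, let $S_\sigma$ be the corresponding composition.

In $B\cap\{\frac14\le w\le1\}$, draw a polygonal graph $\mathsf Y$ with no horizontal edges, made of two disjoint inverted letters Y.

- The left one descends from $(-\frac12e_1,1)$ and forks into two legs, which end at the marked points of $S_0B$.
- The right one descends from $(\frac12e_1,1)$ and forks into two legs, which end at the marked points of $S_1B$.
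- Below the forks, the two inner legs make one full twist about each other. There are no other crossings in the projection to the $(q_1,w)$-plane. The handedness of the twist is fixed below.

Let $L>0$ bound $|dq/dw|$ on $\mathsf Y$. Define
$$K_k:=\big(\{\pm\tfrac12e_1\}\times[1,2]\big)\cup\bigcup_{|\sigma|<k}S_\sigma\mathsf Y\cup\bigcup_{|\sigma|=k}S_\sigma B,\qquad K:=\bigcap_kK_k .$$
The compact sets $K_k$ decrease. The set $K$ consists of two vertical trunks, all the graphs $S_\sigma\mathsf Y$, and a Cantor set at height $0$.

From each point of $K$ there is exactly one arc in $K$ that ascends monotonically to height $2$. At positive heights this is clear, since the graph never branches upward. An ascending arc from height $0$ stays in a single cylinder $S_\sigma B$ with $|\sigma|=k$ until height $4^{-k}$. It leaves through one of two marked points, and both lead to the same stem. So its position at height $4^{1-k}$ is determined, for every $k\ge1$. Joining these positions gives the arc.

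**Claim 1.** *A horizontal circle of radius $\frac14$ about the left trunk, at a height in $(1,2)$, is not null-homotopic in $\{w<2\}\setminus K$.*

By compactness, it suffices to prove this with $K_k$ in place of $K$, for every $k$. We use the Wirtinger presentation of $\pi_1(\{w<2\}\setminus K_k)$, with all edges oriented upward and each terminal cylinder treated as a vertex. A homomorphism to a group is a labeling of the arcs that satisfies the crossing relations and two further rules. At a fork, the label of the stem is the product of the labels of its legs, from left to right. At a terminal cylinder, the two labels have product $1$.

Every element $g$ of the alternating group $A_5$ is a commutator, say $g=b^{-1}c^{-1}bc$. Label the four lower ends of $\mathsf Y$, from left to right, by
$$b^{-1},\quad b,\quad c,\quad c^{-1}.$$
A full twist conjugates the two inner labels by their product. Choose its handedness so that, above the twist, these labels become
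$$(bc)^{-1}b\,(bc)=c^{-1}bc\qquad\text{and}\qquad(bc)^{-1}c\,(bc)=c^{-1}b^{-1}cbc .$$
The two stems then carry $b^{-1}c^{-1}bc=g$ and $c^{-1}b^{-1}cb=g^{-1}$.

Thus any pair $(g,g^{-1})$ at the top of $\mathsf Y$ extends to a labeling with a pair of mutually inverse labels on each of the two subcylinders. Start with $g\ne1$ and repeat for $k$ generations. The resulting homomorphism to $A_5$ sends the circle to a conjugate of $g^{\pm1}$. This proves Claim 1.

Now choose a smooth function $a$ with values in $[\frac12,1]$ that equals $1$ exactly on $K$, and equals $\frac12$ at distance at least $\frac18$ from $K$. Set $R=6L+2$. The velocity fields for $u=0,Le_1,Le_2$ span $\mathbb R^3$, so (A2) holds. At free states we have $T\le2(2-w)$. This gives (A1) and shows that $\mathcal D$ misses the ceiling $\{w=2\}$. From a free state with $|q|<2$, every trajectory meets the obstacle first at the ceiling.

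**Claim 2.** $\mathcal M\cup\mathcal D\subseteq\{w<2\}\setminus K$.

Let $x=(q,w)\in K$ with $w<2$. Since $a\le1$, we have $T(x)\ge2-w$. The ascending arc from $x$, traversed with $\dot w=1$, is a trajectory that attains this bound. Any optimal trajectory must therefore satisfy $a=1$ throughout, so it ascends within $K$. Hence it is unique, and $x\notin\mathcal M$.

Applied from nearby states, the same control ends near the ceiling after time $T(x)$, and $\dot w\ge\frac12$. So $T$ is upper semicontinuous at $x$, and $x\notin\mathcal D$. This proves Claim 2.

Finally, take $0<\delta<\min\{\frac12,\frac1{16L}\}$, and let $\lambda$ be the circle of Claim 1 at height $2-\delta$. For time $2\delta$, all trajectories from $\lambda$ stay in the region where $a=\frac12$. Every one of them is therefore optimal, so $\lambda\subset\mathcal M$ and $T=2\delta$ on $\lambda$.

By Claims 1 and 2, $\lambda$ is not null-homotopic in $\mathcal M\cup\mathcal D$. The loop $\lambda\times\{2\delta\}$ in $\Sigma$ projects onto $\lambda$, so it is not null-homotopic either. ∎

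Free space is convex in this example. By Theorem 5.3, the skeleton has the Čech cohomology of a point, although it is not contractible.
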